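\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,framed}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Ada}{\textsc{Ada-ILTCB}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\hR}{\widehat{\mathcal{R}}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\hr}{\widehat{r}}
\newcommand{\hReg}{\widehat{\mathrm{Reg}}}
\newcommand{\bvar}{\bar{\Delta}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Analysis of Efficient Contextual Bandits\\ under Non-stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
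An oracle-efficient contextual bandit algorithm can compete with the best policy on every nearly stationary stretch of time. Luo, Wei, Agarwal and Langford showed this for their algorithm \Ada. With $K$ actions and $N$ policies, its regret is $\otil(|\calI|v+\sqrt{LK\ln(N/\delta)})$ with probability $1-\delta$, simultaneously on all intervals $\calI$ of length at most $L$ and total variation at most $v$.

We give a short, self-contained proof of this theorem for the same algorithm, with none of its constants changed. The proof rests on two observations. First, a passed test bounds the realized regret directly, whatever generated the data. Second, the smoothed inverse propensity of a policy is an exact mixture of indicator functions, which reduces its uniform concentration to a union bound.
\end{abstract}

\section{Introduction}

Contextual bandit algorithms for large policy classes usually reach the class through an optimization oracle, and their guarantees usually require i.i.d.\ data \citep{Dudik11,Agarwal14}. \citet{Luo18} showed how to let the distribution move. Their algorithm \Ada{} runs the method of \citet{Agarwal14}, tests whether recent data agree with older data, and restarts when they do not. Their central result is a square-root regret bound on every short interval of small variation. After tuning, it gives the optimal switching and dynamic regret rates $\sqrt{ST}$ and $\bvar^{1/3}T^{2/3}$. This is the theorem we reprove. Their results on other algorithms, including the parameter-free greedy one, are separate and are not treated here.

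The original proof compares empirical with expected regret on an arbitrary nearly stationary interval. This is hard because the distribution being played may have been computed from data collected before the interval began. The comparison is therefore proved by induction on the length of the interval, and each step passes from the present to the old data and back through the tests. It also relies on a uniform variance bound, quoted from earlier work, that has a substantial proof of its own.

We show that this comparison is unnecessary. When the tests pass on a window, the best \emph{empirical} reward on that window is, up to a small error, both an upper bound on the realized reward of every policy and a lower bound on that of the learner. No expected reward enters the argument, so the origin of the old data is irrelevant.

Stationarity is then needed only to rule out false alarms, and only in an epoch that lies entirely inside the interval. There the estimation error is governed by a single number $M$, which satisfies an inequality of the form $M\le c+M/2$.

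Finally, we prove the uniform variance bound from an identity. If a distribution over policies gives an action probability $q$, then the normalized inverse propensity $\mu/(\mu+(1-K\mu)q)$ is exactly the probability that a geometric number of sampled policies all avoid that action. Concentration for finite lists of policies thus passes to all distributions by linearity, with no approximation error to control. Table~\ref{tab} compares the two proofs.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\caption{Ingredients of the two proofs.}\label{tab}
\begin{tabular}{|p{3.1cm}|p{6.3cm}|p{5.1cm}|}
\hline
Step & \citet{Luo18} & This paper\\ \hline
Uniform variance bound & adapted from Lemma 10 of \citet{Agarwal14}, which rests on sparse approximation & one identity and a union bound (Lemma~\ref{lem:var})\\ \hline
Regret while the tests pass & through expected regret, using the variance bound and the induction below & three displays, with no use of stationarity (Lemma~\ref{lem:cert})\\ \hline
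Accuracy of empirical regret & two-sided induction through the tests, allowing data from other distributions & one scalar inequality, on a nearly stationary epoch only (Lemma~\ref{lem:alarm})\\ \hline
\end{tabular}
\end{table}

\paragraph{Related work.}
\citet{Chen19} added replay phases to \Ada{} and obtained the optimal dynamic regret without tuning. \citet{Wei21} reached the same rates by a black-box reduction, whose application to policy classes reuses lemmas of \citet{Chen19}. Both works analyze more elaborate algorithms and aim at dynamic regret. The recent oracle-efficient algorithms of \citet{Banihashem26} and \citet{Marinov26} assume i.i.d.\ contexts and bound expected regret against a fixed policy over the whole horizon. We know of no earlier proof of the interval theorem that is simpler than the original.

Several of our steps have precedents. Sampling policies to make a variance bound uniform is due to \citet[Theorem 6]{Dudik11}, and expressing an inverse probability through repeated sampling is the idea of geometric resampling \citep{Neu16}. We have not seen the two combined. Lemma~\ref{lem:cert} uses the reward accounting of Exp4 \citep{Auer02} and the confidence bound of Exp4.P \citep{Beygelzimer11}. Tests that limit regret outside the i.i.d.\ model appear in \citet{Bubeck12} and \citet{Wei21}. The multiplicative comparison of empirical and expected regret in Lemma~\ref{lem:alarm} follows \citet{Agarwal14}. Reducing the theorem to the absence of a second restart follows \citet{Luo18}.

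\section{Preliminaries}

There are $K$ actions and a class $\Pi$ of $N$ policies, each mapping contexts to actions. The pairs $(x_t,r_t)\sim\calD_t$, $t=1,\dots,T$, are independent, where $r_t\in[0,1]^K$ and the distributions are fixed in advance. In round $t$ the learner sees $x_t$, draws $a_t\sim p_t$ and observes $r_t(a_t)$. Its \emph{regret on an interval} $\calI$ against $\pi$ is $\sum_{t\in\calI}\big(r_t(\pi(x_t))-r_t(a_t)\big)$.

The total variation of $\calI=[s,s']$ is $\bvar_\calI=\sum_{t=s+1}^{s'}\|\calD_t-\calD_{t-1}\|_1$. We use only one consequence of $\bvar_\calI\le v$: the mean of any $[0,1]$-valued function of $(x,r)$ differs by at most $v$ between any two rounds of $\calI$.

For a distribution $Q$ on $\Pi$, let $Q(a|x)=\Pr_{\pi\sim Q}[\pi(x)=a]$ and $Q^\mu(a|x)=\mu+(1-K\mu)Q(a|x)$. With $\hr_t(a)=r_t(a)\one\{a=a_t\}/p_t(a)$, define
\begin{align*}
\hR_t(\pi)&=\hr_t(\pi(x_t)), & \R_t(\pi)&=\E_{(x,r)\sim\calD_t}\,r(\pi(x)),\\
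\hU_t(Q,\pi)&=\frac{\mu}{Q^\mu(\pi(x_t)|x_t)}, & U_t(Q,\pi)&=\E_{(x,r)\sim\calD_t}\,\frac{\mu}{Q^\mu(\pi(x)|x)}.
\end{align*}
Thus $\hU$ and $U$ are the variance terms $\widehat V$ and $V$ of \citet{Luo18} multiplied by $\mu$, and they lie in $[0,1]$. Replacing the subscript $t$ by an interval $A$ means averaging over $t\in A$. Finally, let
\[
\hR_A^\star=\max_{\pi\in\Pi}\hR_A(\pi),\qquad \hReg_A(\pi)=\hR_A^\star-\hR_A(\pi)\ge0 .
\]
The notation $\order$ hides absolute constants, and $\otil$ also hides logarithmic factors in $L$ and $T$.

\section{Interval Regret}

We first recall \Ada{} \citep[Section 3.2]{Luo18}. Only the notation differs from the original.

\begin{framed}
\noindent\textbf{\Ada.} The inputs are an integer $L\ge2$, a tolerance $v\ge0$ and $\delta\in(0,1)$. Set
\[
\iota=\ln(8T^2N^2/\delta),\qquad \mu=\min\Big\{\tfrac1{2K},\sqrt{\tfrac{\iota\ln L}{KL}}\Big\},\qquad C=5\times10^5 .
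\]
Time is divided into \emph{epochs}, and each epoch into \emph{blocks} of lengths $1,2,4,\dots$, the last of which may be cut short. For a round $t$, let $B=B_t$ be the union of the earlier blocks of its epoch.

\smallskip
\noindent\emph{Play.} Draw $a_t$ from $p_t=Q_t^\mu(\cdot|x_t)$, where $Q_t$ is chosen at the start of the block and kept throughout it. It is arbitrary in the first block. In later blocks it satisfies
\begin{align}
\textstyle\sum_\pi Q_t(\pi)\hReg_B(\pi)&\le 2CK\mu, \tag{O1}\label{O1}\\
\hU_B(Q_t,\pi)&\le 2K\mu+\hReg_B(\pi)/C\quad\text{for all }\pi. \tag{O2}\label{O2}
\end{align}
\emph{Test.} Round $t$ \emph{passes} if, for every $\pi$ and every window $A=[t-\ell,t-1]$ inside the epoch with $\ell\in\{1,2,4,\dots\}$,
\begin{align}
\hReg_B(\pi)&\le 4\hReg_A(\pi)+10^6LK\mu/\ell+1100v, \tag{T1}\label{T1}\\
\hReg_A(\pi)&\le 4\hReg_B(\pi)+10^6LK\mu/\ell+1100v, \tag{T2}\label{T2}\\
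\hU_A(Q_t,\pi)&\le 41\hU_B(Q_t,\pi)+1200LK\mu/\ell+6.4v. \tag{T3}\label{T3}
\end{align}
\emph{Restart.} The epoch ends with round $t$ if $t$ does not pass or is its $L$-th round.
\end{framed}

\paragraph{Oracle-Efficiency.}
Since the algorithm is unchanged, so is its implementation. The constraints \eqref{O1}--\eqref{O2} are solved with $\otil(1/\mu)$ calls to an argmax oracle for $\Pi$ \citep[Theorem 3]{Agarwal14}, and each window is tested with $\order(1)$ calls \citep{Luo18}. The regret bound uses neither fact and holds for any rule that selects a solution from past data. Appendix~\ref{app:prelim} recalls why a solution exists.

\begin{theorem}[\citealp{Luo18}]\label{thm:main}
Let $\lambda=\sqrt{LK\iota\ln L}$. With probability at least $1-\delta$, for all intervals $\calI$ with $|\calI|\le L$ and $\bvar_\calI\le v$ and for all $\pi\in\Pi$, \Ada{} satisfies
\[
\sum_{t\in\calI}\big(r_t(\pi(x_t))-r_t(a_t)\big)\le\order\big(|\calI|v+\lambda\ln L\big)=\otil\Big(|\calI|v+\sqrt{LK\ln(N/\delta)}\Big).
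\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. After the concentration bounds it has two independent parts. A window of length $\ell$ that is tested successfully within a block has regret $\order(\lambda+\ell v)$ (Lemma~\ref{lem:cert}). An epoch of variation at most $v$ passes all its tests (Lemma~\ref{lem:alarm}). By the second part $\calI$ meets at most two epochs, so $\order(\ln L)$ windows account for its regret.

\section{Implications}\label{sec:impl}

Let $\pi_t^\star$ maximize $\R_t$, let $S=1+\sum_{t=2}^T\one\{\calD_t\ne\calD_{t-1}\}$, and let $\bvar=\bvar_{[1,T]}$. The partition argument of \citet{Luo18}, included in Appendix~\ref{app:cor}, gives the following bound. We read $\bvar/0$ as $\infty$.

\begin{cor}\label{cor}
If $L\le T$, then with probability at least $1-\delta$, \Ada{} satisfies
\[
\sum_{t=1}^T\big(r_t(\pi_t^\star(x_t))-r_t(a_t)\big)\le\otil\Big(Tv+\Big(\frac TL+\min\Big\{S,\frac{\bvar}{v}\Big\}\Big)\sqrt{LK\ln(N/\delta)}\Big).
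\]
\end{cor}

\paragraph{Switching Regret.}
For $v=0$ the bound is $\otil\big((T/\sqrt L+S\sqrt L)\sqrt{K\ln(N/\delta)}\big)$. Taking $L$ of order $T/S$ gives $\otil\big(\sqrt{STK\ln(N/\delta)}\big)$.

\paragraph{Dynamic Regret.}
For $v=L^{-1/2}$ the bound is $\otil\big((T/\sqrt L+\bvar L)\sqrt{K\ln(N/\delta)}\big)$. Taking $L$ of order $\min\{(T/\bvar)^{2/3},T\}$ gives $\otil\big((\bvar^{1/3}T^{2/3}+\sqrt T)\sqrt{K\ln(N/\delta)}\big)$.

\section{Conclusions}

The tests of \Ada{} control its regret on their own, and the statistical model serves only to limit the number of restarts. Separating these two roles removes the main induction from the analysis. The variance bound of Lemma~\ref{lem:var} does not depend on the algorithm and may be useful elsewhere. We leave open whether the same separation also shortens the parameter-free analysis of \citet{Chen19}.

\appendix

\section{Preliminaries}\label{app:prelim}

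The only probabilistic tool behind Theorem~\ref{thm:main} is this standard form of Freedman's inequality.

\begin{lemma}[cf.\ \citealp{Beygelzimer11}]\label{lem:freedman}
Fix $\eta,y>0$. Let $X_1,\dots,X_n$ be martingale differences with $|X_t|\le1/\eta$ and conditional variances $\sigma_t^2$. With probability at least $1-2e^{-y}$, we have $|\sum_tX_t|\le\eta\sum_t\sigma_t^2+y/\eta$.
\end{lemma}
\begin{proof}
Since $e^u\le1+u+u^2$ for $|u|\le1$, both $\exp(\pm\eta\sum_tX_t-\eta^2\sum_t\sigma_t^2)$ have mean at most $1$. Apply Markov's inequality.
\end{proof}

\paragraph{The algorithm is well defined.}
As in \citet{Agarwal14}, consider the potential
\[
\frac1C\sum_\pi Q(\pi)\hReg_B(\pi)-\frac{\mu}{(1-K\mu)|B|}\sum_{t\in B}\sum_a\ln Q^\mu(a|x_t),
\]
whose partial derivatives are $\hReg_B(\pi)/C-\hU_B(Q,\pi)$. At a minimizer over the simplex, each of them is at least their $Q$-average. Also $\sum_\pi Q(\pi)\hU_B(Q,\pi)\le K\mu/(1-K\mu)\le2K\mu$. Hence
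$\hU_B(Q,\pi)+\frac1C\sum_{\pi'}Q(\pi')\hReg_B(\pi')\le2K\mu+\hReg_B(\pi)/C$ for all $\pi$. This gives \eqref{O2}, and a policy with $\hReg_B(\pi)=0$ gives \eqref{O1}.

\section{Proofs for \Ada}\label{app:main}

The regret on $\calI$ is at most $L$, so Theorem~\ref{thm:main} and Corollary~\ref{cor} are trivial unless $L\ge\max\{8,2\lambda\}$. We assume this from now on. Then
\[
\lambda\ge1,\qquad \ln L\ge2,\qquad K\mu=\lambda/L\le1/2,\qquad \iota/\mu=\lambda/\ln L .
\]

\subsection{Concentration}

\begin{lemma}\label{lem:rew}
With probability at least $1-\delta/2$, for all intervals $A$ and all $\pi$,
\begin{align}
\frac1{|A|}\sum_{t\in A}r_t(\pi(x_t))-\hR_A(\pi)&\le\frac1{|A|}\sum_{t\in A}\hU_t(Q_t,\pi)+\frac\lambda{|A|},\label{eq:real}\\
\big|\hR_A(\pi)-\R_A(\pi)\big|&\le\frac1{|A|\ln L}\sum_{t\in A}U_t(Q_t,\pi)+\frac\lambda{|A|}.\label{eq:mean}
\end{align}
\end{lemma}
\begin{proof}
We have $\hR_t(\pi)\in[0,1/\mu]$. Given the past and $(x_t,r_t)$, it has mean $r_t(\pi(x_t))$ and variance at most $\hU_t(Q_t,\pi)/\mu$. Given only the past, it has mean $\R_t(\pi)$ and variance at most $U_t(Q_t,\pi)/\mu$. Apply Lemma~\ref{lem:freedman} with $y=\iota$, taking $\eta=\mu$ in the first case and $\eta=\mu/\ln L$ in the second. The total failure probability is at most $4T^2Ne^{-\iota}\le\delta/2$.
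\end{proof}

\begin{lemma}\label{lem:var}
With probability at least $1-\delta/3$, for all intervals $A$, all $\pi$ and all distributions $Q$ on $\Pi$,
\begin{equation}\label{eq:var}
\big|\hU_A(Q,\pi)-U_A(Q,\pi)\big|\le\tfrac12U_A(Q,\pi)+\lambda/|A| .
\end{equation}
\end{lemma}
\begin{proof}
For a list $\rho=(\pi,\pi_1,\dots,\pi_k)$ of policies, $k\ge0$, let $f_\rho(x)$ be the indicator that none of $\pi_1(x),\dots,\pi_k(x)$ equals $\pi(x)$. Let $Z_\rho=\sum_{t\in A}f_\rho(x_t)$ and let $z_\rho$ be its mean. The variance of an indicator is at most its mean, so Lemma~\ref{lem:freedman} with $\eta=1/2$ and $y=(k+1)\iota$ gives
\begin{equation}\label{eq:list}
|Z_\rho-z_\rho|\le z_\rho/2+2(k+1)\iota .
\end{equation}
This holds for all $A$ and $\rho$ at once, except with probability $2T^2\sum_{k\ge0}(Ne^{-\iota})^{k+1}\le\delta/3$.

Fix data for which it holds, and take any $Q$ and $\pi$. Put $\theta=\mu/(\mu+1-K\mu)\ge\mu$. Draw $k\ge0$ with probability $\theta(1-\theta)^k$, and then draw $\pi_1,\dots,\pi_k$ independently from $Q$. For every $x$, writing $q=Q(\pi(x)|x)$,
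\[
\E_\rho f_\rho(x)=\sum_{k\ge0}\theta(1-\theta)^k(1-q)^k=\frac{\theta}{\theta+(1-\theta)q}=\frac{\mu}{Q^\mu(\pi(x)|x)} .
\]
Thus $\E_\rho Z_\rho=|A|\hU_A(Q,\pi)$ and $\E_\rho z_\rho=|A|U_A(Q,\pi)$. Average \eqref{eq:list} over $\rho$, and use $2\iota\,\E_\rho[k+1]=2\iota/\theta\le2\iota/\mu\le\lambda$.
\end{proof}

From here on we assume \eqref{eq:real}--\eqref{eq:var}, which hold together with probability at least $1-5\delta/6$. The rest of the proof is deterministic.

\subsection{Regret on a Tested Window}

\begin{lemma}\label{lem:cert}
Let $\ell$ be a power of two. If $[t-\ell,t]$ lies in one block and round $t$ passes, then the regret on $A=[t-\ell,t-1]$ against any $\pi$ is at most $\order(\lambda+\ell v)$.
\end{lemma}
\begin{proof}
The same distribution $Q=Q_t$ is played throughout $A$. Put $\varepsilon=\lambda/\ell+v$, so that $K\mu\le\varepsilon$. By \eqref{T3}, \eqref{O2} and \eqref{T1}, in this order, $\hU_A(Q,\pi)\le\frac{164}{C}\hReg_A(\pi)+\order(\varepsilon)$. Since $C\ge164$, \eqref{eq:real} gives
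\[
\frac1\ell\sum_{\tau\in A}r_\tau(\pi(x_\tau))\le\hR_A(\pi)+\hReg_A(\pi)+\order(\varepsilon)=\hR_A^\star+\order(\varepsilon).
\]
On the learner's side, every $\tau\in A$ satisfies
\[
\sum_{\pi'}Q(\pi')\hR_\tau(\pi')=\frac{Q(a_\tau|x_\tau)}{Q^\mu(a_\tau|x_\tau)}\,r_\tau(a_\tau)\le\frac{r_\tau(a_\tau)}{1-K\mu}\le r_\tau(a_\tau)+2K\mu .
\]
By \eqref{T2} and \eqref{O1}, $\sum_{\pi'}Q(\pi')\hReg_A(\pi')\le\order(\varepsilon)$. Therefore
\[
\hR_A^\star=\sum_{\pi'}Q(\pi')\big(\hR_A(\pi')+\hReg_A(\pi')\big)\le\frac1\ell\sum_{\tau\in A}r_\tau(a_\tau)+\order(\varepsilon).
\]
Combine the first and last displays.
\end{proof}

This lemma uses only \eqref{eq:real}, which concerns the learner's own randomization. It therefore remains true when an adaptive adversary chooses $(x_t,r_t)$ before $a_t$ is drawn.

\subsection{No False Alarms}

\begin{lemma}\label{lem:alarm}
If an epoch $\calE$ has $\bvar_\calE\le v$, then all of its rounds pass.
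\end{lemma}
\begin{proof}
The first round $s$ of $\calE$ has no window to test. For every later round $t\in\calE$, the doubling of the blocks gives $t-s\le2|B_t|$. Hence each window tested at $t$ has length $\ell\le2|B_t|$, and
\begin{equation}\label{eq:harm}
\sum_{t\in\calE,\,t>s}\frac1{|B_t|}\le2(1+\ln L)\le3\ln L .
\end{equation}

\emph{The variance test.} For $t>s$ and any interval $A\subseteq\calE$, the variation bound and \eqref{eq:var} give
\begin{equation}\label{eq:transfer}
U_A(Q_t,\pi)\le U_{B_t}(Q_t,\pi)+v\le2\hU_{B_t}(Q_t,\pi)+2\lambda/|B_t|+v .
\end{equation}
For a window $A$ tested at $t$, another use of \eqref{eq:var} yields $\hU_A(Q_t,\pi)\le3\hU_{B_t}(Q_t,\pi)+7\lambda/\ell+\frac32v$. This implies \eqref{T3}.

\emph{The regret tests.} Let $g(\pi)=\max_{\pi'}\R_s(\pi')-\R_s(\pi)$. Let $M\ge0$ be the least number such that, for all intervals $A\subseteq\calE$ and all $\pi$,
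\begin{equation}\label{eq:M}
\big|\hR_A(\pi)-\R_s(\pi)\big|\le\tfrac12g(\pi)+2v+M/|A| .
\end{equation}
It is finite because there are finitely many constraints. We have $|\hR_A^\star-\max_{\pi}\R_s(\pi)|\le2v+M/|A|$: for the upper bound apply \eqref{eq:M} to every policy, and for the lower bound apply it to one with $g=0$. Consequently
\begin{equation}\label{eq:sandwich}
\big|\hReg_A(\pi)-g(\pi)\big|\le\tfrac12g(\pi)+4v+2M/|A| .
\end{equation}
For $t>s$, combine \eqref{eq:transfer} for $A=\{t\}$, then \eqref{O2}, then \eqref{eq:sandwich} for $B_t$. As $K\mu\le\lambda/|B_t|$ and $C\ge24$,
\[
U_t(Q_t,\pi)\le\frac2C\hReg_{B_t}(\pi)+\frac{6\lambda}{|B_t|}+v\le g(\pi)+2v+\frac{6\lambda+M/6}{|B_t|}.
\]
Insert this and $U_s\le1\le\lambda$ into \eqref{eq:mean}, and use \eqref{eq:harm} and $|\R_A(\pi)-\R_s(\pi)|\le v$. For all $A\subseteq\calE$ and all $\pi$ we get
\[
\big|\hR_A(\pi)-\R_s(\pi)\big|\le v+\frac{g(\pi)+2v}{\ln L}+\frac{20\lambda+M/2}{|A|}.
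\]
Since $\ln L\ge2$, this implies \eqref{eq:M} with $20\lambda+M/2$ in place of $M$. By minimality $M\le20\lambda+M/2$, so $M\le40\lambda$.

Now let $A$ be a window tested at $t$, and put $\xi=4v+160\lambda/\ell$. By \eqref{eq:sandwich}, both $\hReg_A(\pi)$ and $\hReg_{B_t}(\pi)$ lie in $[\frac12g(\pi)-\xi,\ \frac32g(\pi)+\xi]$. So each is at most three times the other plus $4\xi=16v+640\lambda/\ell$. This implies \eqref{T1} and \eqref{T2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Suppose that $\calI$ meets three consecutive epochs. The middle one lies in $\calI$, has fewer than $L$ rounds, and passes every test by Lemma~\ref{lem:alarm}, so it could not have ended. Thus $\calI$ meets at most two epochs, and hence $\order(\ln L)$ blocks.

Cut $\calI$ at the block boundaries. Every piece has length a power of two, except possibly the first, the last, and one ended by a restart. Split these three by the binary expansions of their lengths. This partitions $\calI$ into $\order(\ln L)$ intervals $W$, each inside one block and of length a power of two. It suffices to bound the regret on each by $\order(\lambda+|W|v)$.

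This is clear if $|W|\le2$. Otherwise write $W=[w,w+2\ell-1]$ with $\ell\ge2$. Rounds $w+\ell$ and $w+2\ell-2$ pass, because the block continues after them. So Lemma~\ref{lem:cert} applies to $[w,w+\ell-1]$ and to $[w+\ell-2,w+2\ell-3]$. These windows share two rounds and omit two rounds of $W$. The regret on $W$ therefore exceeds the sum of their regrets by at most $4$. \qed

\section{Omitted Proof in Section~\ref{sec:impl}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor}]
Partition $[1,T]$ from left to right into maximal intervals of length at most $L$ and variation at most $v$. If $[a,b]$ is one of them, is not the last, and is shorter than $L$, then $\bvar_{[a,b+1]}>v$. These sums have no terms in common, and each contains a switch. So the number of intervals is $n\le1+T/L+\min\{S,\bvar/v\}$.

Let $s(t)$ be the first round of the interval containing $t$. On the event of Appendix~\ref{app:main}, the regret against the sequence $\pi^\star_{s(t)}$ is $\order(Tv+n\lambda\ln L)$. The partition is deterministic, so the variables $r_t(\pi_t^\star(x_t))-r_t(\pi^\star_{s(t)}(x_t))$ are independent. They lie in $[-1,1]$ and have means at most $2v$. By Hoeffding's inequality their sum is at most $2Tv+\sqrt{2T\ln(6/\delta)}$, except with probability $\delta/6$. The last term is $\order(T\lambda/L)$ because $L\le T$. Adding the two bounds proves the claim.
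\end{proof}

\end{document}
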